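# Mixing Times for Network Revenue Management with Reusable Resources: A Sharp Load Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a firm whose products are fixed routes through reusable first-come-first-served resources. Under a fixed price the system is a Kelly network with a product-form steady state. Analyses of batched pricing algorithms need this state to be reached quickly, and we determine when it is. Let $R$ be the longest route, $\rho<1$ the largest load, $S$ the total service capacity, and $J$ the number of products. If $\rho(R-1)<1$, every network mixes in time $O(\log^3(SJ))$ from every state of bounded backlog. If $\rho(R-1)>1$, there are acyclic networks whose mixing time from such a state is exponential in the number of layers and exceeds every power of $\log(SJ)$. At all loads the mixing time is $\tilde O(S)$, and this is nearly attained: for every $\gamma>0$, one price change from a steady state can keep a network with bounded routes and loads out of equilibrium for time $S^{1-\gamma}$. The upper bounds follow from an entropy inequality showing that long queues are the only obstacle to mixing.

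## 1 Introduction

In network revenue management with reusable resources, a price change takes effect gradually, because earlier customers remain in the system. Jia, Shi and Shen (2022) handle this by holding each price for a batch of periods and waiting for the new steady state. Their analysis rests on a mixing bound that is linear in the number of layers of the network. To obtain it, they require acyclic routes and demand rates that factor into Markovian routing probabilities, so that the system is a Jackson network.

Demands for arbitrary bundles of resources do not factor in this way. Without that requirement the steady state is just as simple: the queues are independent and geometric. It is natural to expect that it is also reached just as quickly. We show that this is true below a critical load and false above it.

### 1.1 Problem Description

Customers arrive in Poisson streams whose rates depend on the posted price. Each customer follows the route of her product and queues at every resource on it. Routes may cross, form cycles, and revisit resources. We hold the route length and the load fixed, let the network grow, and ask how long the whole system takes to approach its steady state in total variation.

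### 1.2 Main Results and Contributions

**(Criterion.)** Up to logarithms, the mixing time is at most of the order of the largest waiting time that builds up on the way to equilibrium (Theorem 1). This holds for every topology and every stable load.

**(Threshold.)** The critical load is exactly $1/(R-1)$. Below it, every network mixes in polylogarithmic time from every state of bounded backlog, however many layers or cycles it has (Theorem 2). Above it, the worst case is exponential in the number of layers (Theorems 2 and 3). The steady state shows no trace of this transition.

**(Worst case.)** After a price change, a network of $I$ resources always mixes in time $\tilde O(I)$ (Corollary 1). The exponent of $I$ cannot be lowered (Theorem 4), even though a customer in steady state spends only $O(1)$ expected time in the system.

Our examples do not have Markovian routing, so they lie outside the assumptions of Jia, Shi and Shen (2022). They show that the routing assumption is essential to a bound that is linear in the layers.

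### 1.3 Literature Review

**Transient Analysis of Single-Class Networks.** Fayolle et al. (1993) proved exponential convergence for Jackson networks. Ignatiouk-Robert and Tibi (2012) and Lorek and Szekli (2015) gave explicit spectral estimates. For reflected Brownian motion under uniformity conditions, Blanchet and Chen (2020) bounded the relaxation time by a polynomial in the dimension. Banerjee and Budhiraja (2020) improved this to a squared logarithm. None of these results covers customers with class-dependent routes.

**Multiclass Networks.** The product form is classical (Kelly 1979). Down and Meyn (1995) and Gamarnik and Meyn (2010) studied exponential ergodicity of a fixed multiclass network. The closest positive result is that of Bramson (1996), who used an entropy function to prove that fluid models of FIFO Kelly networks converge to equilibrium. We use the entropy of the law of the stochastic network and track its size. The idea of adding a correction to the entropy comes from hypocoercivity (Villani 2009).

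Slow relaxation is known for networks with specially chosen service distributions (Rybko and Shlosman 2004) and for loss networks with rerouting (Olesker-Taylor 2020). We know of no earlier mixing threshold for open product-form networks.

**Worst-Case Delay Bounds.** The constant $1/(R-1)$ comes from deterministic network calculus. Charny and Le Boudec (2000) bounded delays below this load, and we use their argument in Theorem 2(a). Above it, an adversary who times the arrivals can create arbitrarily large delays in a hierarchical network (see Bennett et al. 2002). Theorem 3 borrows the idea of accumulating bursts from level to level, but it must work with constant-rate Poisson arrivals and no adversary. Theorem 4 uses repeated visits to one resource, as in the instability examples of Bramson (1994). Our networks, however, are stable.

## 2 Problem Formulation

There are $I$ resources and $J$ products. Resource $i$ is a single first-come-first-served server with exponential service times of rate $\mu_i$. Product $j$ has a route of at most $R$ visits. Under the posted price its demand rate is $\alpha_j\ge0$, where zero means that the product is turned off.

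A *class* $k=(j,s)$ is a product together with a stage of its route, and $\alpha_k=\alpha_j$. Let $\mathcal K_i$ be the set of classes served at $i$, and let $\lambda_i=\sum_{k\in\mathcal K_i}\alpha_k$. The network has $L$ *layers* if its resources can be labeled by $1,\dots,L$ so that labels strictly increase along every route. We do not assume this in general.

**Assumption 1.** *(Service.) The rates $\mu_i$ do not depend on the product or the price, and $\mu_i\ge1$. We write $S=\sum_i\mu_i$.*

**Assumption 2.** *(Stability.) The loads satisfy $\rho_i=\lambda_i/\mu_i\le\rho<1$.*

A state $y$ lists the classes in each queue in order. Let $n_i$ be the length of queue $i$, and let $|y|=\sum_i n_i$. By Kelly (1979, Theorem 3.1), the stationary law is

$$\pi(y)=\prod_i\pi_i(y_i),\qquad \pi_i(k_1\cdots k_n)=(1-\rho_i)\prod_{l=1}^n\frac{\alpha_{k_l}}{\mu_i}.$$

The time reversal is the network with all routes reversed and all queues read backward. We write $d(\nu,t)$ for the total variation distance from $\pi$ at time $t$, starting from a state or law $\nu$. It is nonincreasing in $t$.

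**Definition 1.** *The backlog of a state is*

$$\omega(y)=\max_i\frac1{\mu_i}\,\#\{\text{current and future visits to }i\text{ by the customers in }y\}.$$

Thus $\omega(y)\le1$ means that no resource owes more than one time unit of expected work. Future visits must be counted, since otherwise one could delay mixing trivially by sending all initial customers to the same resource.

## 3 Mixing Time and Peak Congestion

A queue of $W\mu_i$ customers takes time about $W$ to clear. The next result says that nothing else slows the network down.

**Theorem 1.** *Suppose $\alpha_{\min}=\min_j\alpha_j>0$, and let $\Lambda=4+\log\frac{S}{(1-\rho)\alpha_{\min}}$. For a state $y$, a time $T$, and $W\ge1$, set*

$$\varepsilon=\sup_{t\le T}\sum_i\mathbb E_y\big[(n_i(t)+1)\mathbf 1\{n_i(t)>W\mu_i\}\big]+I\sum_{n>W}(n+1)\rho^n .$$

*Then*

$$2\,d(y,T)^2\le\Lambda\,(I+|y|)\exp\Big(-\frac{(1-\rho)^2\,T}{48R^2\Lambda W}\Big)+\Lambda\varepsilon .$$

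The prefactor is only linear in $I+|y|$. This is what permits polylogarithmic mixing times.

*Proof Sketch.* We add to the entropy a term that measures how the density changes when one customer is deleted. Deletion commutes with every transition except that customer's own service, and entropy production pays for the exception. The corrected entropy then decreases at the rate of a Dirichlet form that treats the queues separately. See Appendix A. $\square$

## 4 Performance Analysis

### 4.1 Upper Bounds for Mixing Time

**Theorem 2.** *There is a constant $C=C(R,\rho)$ with the following property. Let $y$ be any state, $\delta\in(0,1/2]$, and $\Gamma=\log\big(2SJ(1+\omega(y))/\delta\big)$. Then $d(y,t)\le\delta$ in each of these cases:*

*(a) $\rho(R-1)<1$ and $t\ge C(\omega(y)+\Gamma)\Gamma^2$;*

*(b) $t\ge C(I+|y|)\Gamma^3$;*

*(c) the network has $L$ layers and $t\ge C^L(\omega(y)+\Gamma)\Gamma^2$.*

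*Proof Sketch.* In each case we bound the peak congestion and apply Theorem 1. Full proofs for this section are in Appendix B. $\square$

**Corollary 1.** *(Price change.) Let $\pi'$ be the steady state of a previous price whose loads are at most $\rho'<1$, and let $\Gamma=\log(2SJ/\delta)$. For some $C=C(R,\rho,\rho')$, we have $d(\pi',t)\le\delta$ whenever $t\ge CI\Gamma^4$. If $\rho(R-1)<1$, then $t\ge C\Gamma^3$ suffices.*

For a selling horizon $T$, take $\delta=T^{-2}$. Below the threshold, a batched algorithm then needs to wait only $O(\log^3(SJT))$ time after a price change, with no condition on the topology or on the form of demand.

### 4.2 Lower Bounds for Mixing Time

**Theorem 3.** *(Sharpness of the threshold.) Fix $R$ and $\rho<1$ with $\rho(R-1)>1$. There are a constant $a>1$ and, for every large $D$, a network and a state $y$ such that:*

- *routes have at most $R$ visits, loads are at most $\rho$, and $\omega(y)\le1$;*
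- *the network has $O(D)$ layers, resources and products, and $\log S=O(D^2)$;*
- *$d(y,a^D/2)\to1$ as $D\to\infty$.*

In particular, the mixing time is at least $\exp\big(c\sqrt{\log(SJ)}\big)$ for some $c>0$. The exponential factor in Theorem 2(c) is therefore necessary at every load above the threshold.

*Proof Sketch.* A burst of work blocks a resource like a red light. A product that meets $R-1$ staggered red lights is gathered into a burst, which blocks its last resource about $\rho(R-1)$ times as long as one light. We arrange the bursts in a geometric sequence that reproduces itself at the next level, stretched in time by the factor $a$. $\square$

That example starts from a designed state. The next one needs only a price change.

**Theorem 4.** *(Nearly linear mixing time.) For every $\gamma\in(0,1)$ there are constants $R$ and $\rho<1$, and networks with $I\to\infty$ and $S,J=\Theta(I)$, with the following property. Routes have at most $R$ visits, and there are two prices with loads at most $\rho$. If the network is in the steady state $\pi'$ of the first price when the second is posted, then $d(\pi',S^{1-\gamma})\to1$.*

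*Proof Sketch.* The price change leaves order $I$ customers at a fast resource. We pass this congestion down a chain of resources, each slower than the last by a factor $q^2$. Suitable routes lose only a fraction $O((1-q)^2)$ of the work at each step. For $q$ near one, a queue of nearly linear size reaches a resource of constant speed. $\square$

## 5 Conclusion and Broader Impacts

A product-form steady state does not guarantee fast mixing. Uniformly over networks and states of bounded backlog, the mixing time is polylogarithmic below the load $1/(R-1)$ and is not above it. A firm that runs price experiments above this load cannot infer from stability alone that its observations reflect the steady state.

Several questions remain open. We do not treat the boundary $\rho(R-1)=1$ or resources with several servers. Just above the threshold, our lower bound is superpolylogarithmic but not polynomial, and it starts from a designed state. Finally, both constructions use servers of very different speeds.

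## References

Bakry, D., I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Banerjee, S., A. Budhiraja (2020). Parameter and dimension dependence of convergence rates to stationarity for reflecting Brownian motions. *Ann. Appl. Probab.* 30.

Bennett, J., K. Benson, A. Charny, W. Courtney, J.-Y. Le Boudec (2002). Delay jitter bounds and packet scale rate guarantee for expedited forwarding. *IEEE/ACM Trans. Netw.* 10.

Blanchet, J., X. Chen (2020). Rates of convergence to stationarity for reflected Brownian motion. *Math. Oper. Res.* 45.

Boucheron, S., G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford.

Bramson, M. (1994). Instability of FIFO queueing networks. *Ann. Appl. Probab.* 4.

Bramson, M. (1996). Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Syst.* 22.

Charny, A., J.-Y. Le Boudec (2000). Delay bounds in a network with aggregate scheduling. *Proc. QoFIS*.

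Down, D., S. Meyn (1995). Stability of acyclic multiclass queueing networks. *IEEE Trans. Automat. Control* 40.

Fayolle, G., V. Malyshev, M. Menshikov, A. Sidorenko (1993). Lyapounov functions for Jackson networks. *Math. Oper. Res.* 18.

Gamarnik, D., S. Meyn (2010). On exponential ergodicity of multiclass queueing networks. *Queueing Syst.* 65.

Ignatiouk-Robert, I., D. Tibi (2012). Explicit Lyapunov functions and estimates of the essential spectral radius for Jackson networks. arXiv:1206.3066.

Jia, H., C. Shi, S. Shen (2022). Online learning and pricing for network revenue management with reusable resources. *NeurIPS*.

Kelly, F. (1979). *Reversibility and Stochastic Networks*. Wiley.

Lorek, P., R. Szekli (2015). Computable bounds on the spectral gap for unreliable Jackson networks. *Adv. Appl. Probab.* 47.

Olesker-Taylor, S. (2020). Metastability in loss networks with dynamic alternative routing. arXiv:2008.08691.

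Rybko, A., S. Shlosman (2004). Poisson hypothesis for information networks II. arXiv:math-ph/0410053.

Villani, C. (2009). Hypocoercivity. *Mem. Amer. Math. Soc.* 202.

# Appendix

## A Technical Results in Section 3

Write $y\oplus k$ for $y$ with a class-$k$ customer added at the tail of her queue, and $k\triangleright y$ if she is added at the head. Write $y-u$ for $y$ with customer $u$ deleted. Let $k^+$ be the class that follows $k$, with $y\oplus k^+=y$ if $k$ is a last stage. For $k\in\mathcal K_i$,

$$\mu_i\pi(k\triangleright y)=\mu_i\pi(y\oplus k)=\alpha_k\pi(y).\tag{1}$$

A service at $i$ is the map $\Theta_i(k\triangleright y)=y\oplus k^+$, with $\Theta_iy=y$ if queue $i$ is empty. The generator is

$$\mathcal Lh(y)=\sum_j\alpha_j\big[h(y\oplus(j,1))-h(y)\big]+\sum_i\mu_i\big[h(\Theta_iy)-h(y)\big].$$

Norms are taken in $L^2(\pi)$, and $\operatorname{Ent}_\pi h=\pi(h\log h)-\pi(h)\log\pi(h)$. We use two standard facts.

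- Entropy is subadditive for product measures: $\operatorname{Ent}_\pi h\le\sum_i\pi(\operatorname{Ent}_{\pi_i}h)$ (Boucheron et al. 2013, Theorem 4.10).
- Rothaus's lemma: $\operatorname{Ent}((e+c)^2)\le\operatorname{Ent}(e^2)+2\,\mathbb E e^2$ for every bounded $e$ and every constant $c$ (Bakry et al. 2014, Lemma 5.1.4).

*Proof of Theorem 1.* Call the initial state $y_0$, and let $\nu_t$ be the law at time $t$. Fix $\theta\in(0,1)$ and put $h_t=\theta+(1-\theta)\nu_t/\pi$. This density evolves under the generator of the time reversal. The reversal is a network of the same type with the same parameters. We therefore read queues and routes backward and write $\dot h=\mathcal Lh$.

The generator is bounded and $\theta\le h\le1/\pi(y_0)$, which justifies the differentiations below. Put $f=\sqrt h$ and

$$g_k(y)=f(y\oplus k)-f(y),\qquad \Delta_i(y)=f(\Theta_iy)-f(y),$$

$$B_i=\sum_{k\in\mathcal K_i}\alpha_k\|g_k\|^2,\qquad B=\sum_iB_i .$$

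**Entropy production.** Let $H=\operatorname{Ent}_\pi h$, and let $q(y,y')$ denote the jump rates. By stationarity of $\pi$,

$$\dot H=-\sum_{y,y'}\pi(y)q(y,y')\Big[h(y')\log\frac{h(y')}{h(y)}-h(y')+h(y)\Big].$$

Since $x\log(x/z)-x+z\ge(\sqrt x-\sqrt z)^2$,

$$\dot H\le-\sum_i\mu_i\|\Delta_i\|^2.\tag{2}$$

**The correction term.** For a customer $u$ of $y$, let $\Phi(y,u)=(f(y)-f(y-u))^2$. Let $G_k(y)$ be the sum of $\Phi(y,u)$ over the customers of class $k$. We claim that for $k\in\mathcal K_i$,

$$\frac d{dt}\pi(G_k)\le\alpha_k\|g_{k^+}-\Delta_i\|^2-\alpha_k\|g_k\|^2.\tag{3}$$

The function $(x,z)\mapsto(\sqrt x-\sqrt z)^2$ is convex. Summing over the arrival and service maps $\Theta$, with their rates $q_\Theta$, therefore gives

$$\dot\Phi(y,u)\le\sum_\Theta q_\Theta\Big[\big(f(\Theta y)-f(\Theta(y-u))\big)^2-\Phi(y,u)\Big].$$

If $\Theta$ does not serve $u$, then $\Theta(y-u)=\Theta y-u$, and the bracket equals $\Phi(\Theta y,u)-\Phi(y,u)$. Let $P_k$ be the total of these terms, summed over class-$k$ customers and averaged under $\pi$.

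If $\Theta$ serves $u$, then $y=k\triangleright y'$ and the square equals $(g_{k^+}(y')-\Delta_i(y'))^2$. By (1),

$$\frac d{dt}\pi(G_k)\le P_k-O_k+\alpha_k\|g_{k^+}-\Delta_i\|^2,\qquad O_k=\alpha_k\|f(k\triangleright\cdot)-f\|^2 .$$

Now expand $\pi(\mathcal LG_k)=0$. Customers who remain in class $k$ contribute $P_k$, and those who leave it contribute $-O_k$. By (1), those who enter it contribute $\alpha_k\|g_k\|^2$. Hence $P_k-O_k=-\alpha_k\|g_k\|^2$, which proves (3).

Define

$$\Psi=\frac1{3R^2}\sum_{k=(j,s)}s\,\pi(G_k).$$

In (3), use $(g-\Delta)^2\le(1+\frac1{2R})g^2+(1+2R)\Delta^2$. Since $(s-1)(1+\frac1{2R})-s\le-\frac12$ and $s(1+2R)\le3R^2$, we obtain $\dot\Psi\le-B/(6R^2)+\sum_i\lambda_i\|\Delta_i\|^2$. With (2), the functional $F=H+\Psi$ satisfies

$$\dot F\le-\frac{B}{6R^2}.\tag{4}$$

**Bounding $F$ by $B$.** Let $y^i$ be $y$ with queue $i$ emptied, and let $e_i(y)=f(y)-f(y^i)$. This function vanishes when $n_i=0$, and $e_i(y\oplus k)=g_k(y)+e_i(y)$ for $k\in\mathcal K_i$. By (1) and the triangle inequality, $\|e_i\|\le\sqrt{B_i/\mu_i}+\sqrt\rho\,\|e_i\|$. Thus

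$$\mu_i\|e_i\|^2\le\frac{4B_i}{(1-\rho)^2}.\tag{5}$$

For $u$ in queue $i$ we have $\Phi(y,u)\le2e_i(y)^2+2e_i(y-u)^2$. Counting the places where a customer can be inserted gives

$$\sum_y\pi(y)\sum_{u\in y_i}e_i(y-u)^2=\rho_i\,\pi\big((n_i+1)e_i^2\big).$$

Hence $\Psi\le\frac43\sum_i\pi((n_i+1)e_i^2)$.

Next fix all queues other than $i$. We have $e_i^2/\pi_i(e_i^2)\le1/\pi_i(y_i)$ and $\log(1/\pi_i(y_i))\le(\Lambda-4)(n_i+1)$. Rothaus's lemma then gives $\operatorname{Ent}_{\pi_i}h\le(\Lambda-2)\,\pi_i((n_i+1)e_i^2)$. By subadditivity,

$$F\le\Lambda\sum_i\pi\big((n_i+1)e_i^2\big).$$

Where $n_i\le W\mu_i$, use $n_i+1\le2W\mu_i$ and (5). Elsewhere use $e_i(y)^2\le h(y)+h(y^i)$, together with

$$\sum_{y:\,n_i=n}\pi(y)h(y^i)=\rho_i^n\sum_{y:\,n_i=0}\pi(y)h(y)\le\rho^n .$$

For $t\le T$ this yields

$$F\le\Lambda\Big(\frac{8W}{(1-\rho)^2}B+(1+\theta)\varepsilon\Big).\tag{6}$$

**Conclusion.** The functional $F$ is convex in $h$ and vanishes at $h=1$. At $h=\mathbf 1_{y_0}/\pi(y_0)$,

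$$H\le(\Lambda-4)(I+|y_0|),\qquad \Psi\le\tfrac13\Big(|y_0|+\sum_i\rho_i(n_i+1)\Big).$$

Thus $F(0)\le\Lambda(I+|y_0|)$. Combine (4) and (6) by Grönwall's inequality. Pinsker's inequality gives $2(1-\theta)^2d(y_0,T)^2\le F(T)$, and we let $\theta\to0$. **Q.E.D.**

## B Technical Results in Section 4

We generate services at resource $i$ by a Poisson clock of rate $\mu_i$, whose rings are ignored when the queue is empty.

**Lemma 1.** *Let $X$ be a compound Poisson process with jumps in $\{1,\dots,R\}$ and $\mathbb EX(t)=\lambda t$. Let $\zeta\in(0,1]$ and $x\ge4$. With probability at least $1-2(\lambda T+2)^2e^{-\zeta(x-4)/R}$,*

$$|X(t)-X(s)-\lambda(t-s)|\le\zeta\lambda(t-s)+x\qquad\text{for all }0\le s\le t\le T.$$

*Proof.* Since $e^v\le1+v+v^2$ for $|v|\le1$, an increment $V$ of mean $m$ satisfies $\mathbb Ee^{\pm\zeta(V-m)/R}\le e^{\zeta^2m/R}$. Apply Markov's inequality to all intervals with endpoints on a grid of mesh $1/\lambda$. Rounding a general interval inward or outward changes its mean by at most $2$. **Q.E.D.**

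### B.1 Upper Bounds

*Proof of Theorem 2.* Write $\omega=\omega(y)$, and note that $I+|y|\le S(1+\omega)\le e^\Gamma$. In case (c), replace $\Gamma$ by $\Gamma+L$ throughout. The resulting powers of $L$ are absorbed into $C^L$.

First add $\eta=e^{-C_0\Gamma}$ to every demand rate. The loads rise by at most $\eta JR$ in total. For large $C_0$, the hypotheses therefore still hold with a slightly larger $\rho$, and $\Lambda=O(\Gamma)$.

In each case we find $W$ such that $\Lambda\varepsilon\le\delta^2/4$ at time $T=C_1W\Gamma^2$. For large $C_1$, Theorem 1 then bounds the distance for the modified network by $\delta/2$. The modification changes $\pi$ by $O(\eta J)$ in total variation, and it changes the path up to time $T$ with probability at most $\eta JT$. Our choices of $T$ are $e^{O(\Gamma)}$ and depend only polynomially on $C_0$. These two errors thus total at most $\delta/2$ when $C_0$ is large.

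**Case (b).** Stationarity gives $\mathbb P_y(Y_t=\cdot)\le\pi(\cdot)/\pi(y)$, where $Y_t$ is the state at time $t$. Hence

$$\varepsilon\le2Ie^{\Lambda(I+|y|)}\sum_{n>W}(n+1)\rho^n,$$

and a large multiple of $\Gamma(I+|y|)$ serves as $W$.

**Case (a).** Choose $\zeta>0$ so that $\bar\rho=\rho(1+\zeta)/(1-\zeta)$ satisfies $\bar\rho<1$ and $\bar\rho(R-1)<1$. For each $i$, apply Lemma 1 with $x=C_2\Gamma$ to two processes: the service clock of $i$, and the number of visits to $i$ on the routes of external arrivals. Suppose that all these bounds hold on $[0,T]$.

Let $M=\max_{i,\,t\le T}n_i(t)/\mu_i$. No visit occupies more than $\tau=(M+x)/(1-\zeta)$ of the interval $[0,T]$. Suppose that $i$ is busy at time $t$, and that its busy period began at $s\ge0$. Every visit in this period belongs to an initial customer or to one who entered the network during $[s-(R-1)\tau,t]$. Therefore

$$\begin{aligned}\frac{n_i(t)}{\mu_i}&\le\omega+(1+\zeta)\rho\big(t-s+(R-1)\tau\big)-(1-\zeta)(t-s)+2x\\&\le\omega+\bar\rho(R-1)(M+x)+2x.\end{aligned}\tag{7}$$

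It follows that $M\le W:=(\omega+3x)/(1-\bar\rho(R-1))$.

The exceptional event has probability at most $4I(ST+2)^2e^{-\zeta(x-4)/R}$. The population up to time $T$ is dominated by $|y|$ plus a Poisson variable of mean $ST$. By Cauchy–Schwarz, $\Lambda\varepsilon\le\delta^2/4$ for large $C_2$.

**Case (c).** Require only $\bar\rho<1$, and let $M_l$ be the maximum above restricted to layers at most $l$, with $M_0=0$. Earlier visits of a customer are in lower layers. Thus (7) becomes $M_l\le\omega+R(M_{l-1}+x)+2x$, and we may take $W=C^L(\omega+x)$. **Q.E.D.**

*Proof of Corollary 1.* Fix $i$, and let $v_k\le R$ be the number of current and future visits to $i$ of a class-$k$ customer. Primes refer to the old price. Under $\pi'$, the sum $V$ of these numbers over all customers satisfies

$$\mathbb Ee^{\theta V}=\prod_{l}(1-x_l)^{-1},\qquad x_l=\frac1{1-\rho'_l}\sum_{k\in\mathcal K_l}\frac{\alpha'_k}{\mu_l}\big(e^{\theta v_k}-1\big).$$

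Choose $\theta=\theta(R,\rho')>0$ so that every $x_l\le1/2$. Since $\sum_k\alpha'_kv_k\le R\mu_i$, we get $\mathbb Ee^{\theta V}\le e^{O(\mu_i)}$.

Markov's inequality, the geometric tails of the queues, and a union bound give $\omega(y)=O(\Gamma)$ and $|y|=O(I\Gamma)$ with probability at least $1-\delta/2$. Apply Theorem 2 with $\delta/2$. **Q.E.D.**

### B.2 Sharpness of the Threshold

*Proof of Theorem 3.* Let $\ell=R-1$, so that $\ell\ge2$ and $1/\ell<\rho$. Choose $1<a<b$ such that

$$r:=\frac{a(ab-1)}{1-b^{-\ell}}<\rho .$$

This is possible because $r\to1/\ell$ as first $a\downarrow1$ and then $b\downarrow1$. For integers $m,k$, put $t_{m,k}=a^mb^k/2$. The definition of $r$ gives

$$t_{m,k}+r\,(t_{m-1,k}-t_{m-1,k-\ell})=t_{m+1,k+1}.\tag{8}$$

**The network.** Let $\beta=C_3^D$ for a large constant $C_3$. There are levels $m=0,\dots,D$. Every resource of level $m$ has rate $\mu_m=\beta^{D+1-m}$.

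Each level consists of $\ell$ *lines*, indexed by $p\in\mathbb Z/\ell\mathbb Z$. A line has $\ell$ resources, in positions $s=0,\dots,\ell-1$. The resource in position $s$ of line $p$ has *phase* $p+s\bmod\ell$.

Each resource $v$ of level $m\ge1$ and phase $p$ has its own product, with demand $r\mu_m$. This product traverses line $p$ of level $m-1$, visits $v$, and leaves. Its customers are called *primary* at $v$ and *secondary* elsewhere.

Each resource $v$ of level $0$ is instead fed by its own *timer*, a resource of rate $\mu_{-1}=\beta^{D+2}$. Initially only the timers are occupied, by customers of turned-off products. The timer of $v$ holds $\lfloor\mu_{-1}/2\rfloor$ dummy customers, who leave after service. Among them we insert primary customers, who go on to $v$ and then leave. For each $k\le0$ congruent to the phase of $v$, we insert just after dummy number $\lfloor\mu_{-1}t_{0,k}\rfloor$ enough primary customers to bring their running total to $\lfloor\mu_0rt_{-1,k}\rfloor$.

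For large $D$, the loads are at most $r+\ell r/\beta\le\rho$, and $\omega(y)\le1$. There are $\ell(D+1)+1$ layers. The remaining size claims are immediate.

**The good event.** Let $T=a^Db^2+1$. By Kolmogorov's inequality, with probability tending to one, every service clock and every arrival stream of positive rate satisfies

$$|X(t)/\text{rate}-t|\le\beta^{-1/3}\qquad(t\le T).$$

We work on this event. Put

$$\epsilon_m=C_4^m\beta^{-1/4},\qquad C_4=\frac{5\ell ab^\ell}{a-1},$$

and take $C_3$ so large that $\epsilon_D\to0$.

For $v$ of level $m$, let $A_v(t)$ be the number of primary arrivals at $v$ by time $t$, divided by $\mu_m$. Set $A_v(t)=0$ for $t\le0$. In the same units, all secondary arrivals up to time $T$ amount to at most $\ell(T+1)/\beta\le\beta^{-1/3}$. Within the horizon, a secondary customer who reaches $v$ at time $t$ therefore leaves within $\epsilon_0$ of

$$\psi_v(t)=\sup_{u\le t}\{u+A_v(t)-A_v(u)\}.$$

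Indeed, she waits for everyone who arrived in $(u,t]$, and the server works without interruption from the start of the current busy period.

**Induction hypothesis.** We show that for every $v$ of level $m$, and every $k\le0$ congruent to its phase,

$$A_v(t_{m,k}+\epsilon_m)\ge rt_{m-1,k}-\epsilon_m,\tag{9}$$

$$A_v\big(t_{m,\min(k+\ell,1)}-\epsilon_m\big)\le rt_{m-1,k}+\epsilon_m.\tag{10}$$

The timers ensure this for $m=0$. Assume it for some $m<D$, and write $\epsilon=\epsilon_m$. For such $v$ and $k$, secondary customers obey two rules.

*Red rule.* A customer who arrives at or after $t_{m,k}+\epsilon$ leaves no earlier than $t_{m+1,k+1}-4\epsilon$.

To see this, take $u=t_{m,k}-\epsilon$ in $\psi_v$. Use (9) at $k$, (10) at $k-\ell$, and (8).

*Green rule.* A customer who arrives at $t\le t_{m,\min(k+\ell,1)}-\epsilon$ leaves by $\max(t,t_{m+1,k+1})+4\epsilon$.

To see this, bound $A_v(t)$ by (10) and $A_v(u)$ by (9). There are three ranges of $u$.

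- If $u\ge t_{m,k}+\epsilon$, the expression in $\psi_v$ is at most $t+2\epsilon$.
- If $t_{m,k'-\ell}+\epsilon\le u<t_{m,k'}+\epsilon$, with $k'\le k$ and $k'\equiv k$, it is at most $t_{m,k'}-rt_{m-1,k'-\ell}+rt_{m-1,k}+3\epsilon$. This bound increases with $k'$. By (8), it equals $t_{m+1,k+1}+3\epsilon$ at $k'=k$.
- If $u\le\epsilon$, it is at most $t_{m,k}+2\epsilon$.

**Induction step.** Fix a resource of level $m+1$ and an index $k\le0$ congruent to its phase. If $(a-1)t_{m,k}<5\ell\epsilon$, then $t_{m+1,k+\ell}\le\epsilon_{m+1}$, and both (9) and (10) are trivial. Assume therefore that $(a-1)t_{m,k}\ge5\ell\epsilon$. The product of this resource traverses a line of level $m$ whose position $s$ has phase $k+s$.

Consider a customer who enters the line by $t_{m,k}-\epsilon$. Apply the green rule at position $s$ with index $k+s-\ell$. Since $t_{m+1,k-1}\le t_{m,k}$, she successively reaches each position $s\ge1$ by

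$$t_{m,k}+4s\epsilon\le t_{m,k+1}-\epsilon,$$

so the rule applies again. She leaves the last position by $t_{m+1,k}+4\ell\epsilon$. These customers amount to at least $rt_{m,k}-2\epsilon$ in units of $\mu_{m+1}$. This proves (9) at level $m+1$.

Now consider a customer who enters after $t_{m,k}+\epsilon$. Apply the red rule at the positions $s=0,\dots,\min(\ell-1,-k)$, with index $k+s$. She leaves position $s$ no earlier than

$$t_{m+1,k+s+1}-4\epsilon\ge t_{m,k+s+1}+\epsilon,$$

so she is caught again at the next of these positions. Hence she leaves the line no earlier than $t_{m+1,\min(k+\ell,1)}-4\epsilon$. The customers who entered by $t_{m,k}+\epsilon$ amount to at most $rt_{m,k}+2\epsilon$. This proves (10) at level $m+1$.

**Conclusion.** Take $v$ of level $D$ and phase $0$. By (8)–(10), $A_v$ increases by at least $(ab-1)t_{D,0}-2\epsilon_D$ between the times $t_{D,0}\pm\epsilon_D$. Its queue at time $t_{D,0}+\epsilon_D$ thus has at least $\mu_D((ab-1)t_{D,0}-5\epsilon_D)$ customers, which tends to infinity. Under $\pi$, this queue is geometric with parameter at most $\rho$. Since $t_{D,0}=a^D/2$, the result follows. **Q.E.D.**

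### B.3 Nearly Linear Mixing Time

*Proof of Theorem 4.* Choose $q<1$ so close to one that $\sigma:=1-2(1-q)^2\ge q^\gamma$. For positive integers $\ell_1,\dots,\ell_M$, with $\ell_{M+1}=0$, put

$$c_0=\sum_rq^{-2r}\ell_r,\qquad p_r=\frac{q^{-2r}}{c_0},\qquad \kappa=\frac{\sum_rp_r\ell_r\ell_{r+1}}{\sum_rp_r\ell_r(\ell_r+1)/2}.$$

If $\ell_r=\lceil Kq^r\rceil$, then $\kappa\to2q(M-1)/M$ as $K\to\infty$. Since $\sigma+q^2=2q-(1-q)^2$, we can fix these integers and a number $\kappa'$ with

$$\kappa>\kappa'>\sigma+q^2 .$$

Let $R=\max(2,\sum_r\ell_r)$. We next take a small constant $\epsilon>0$, and then let $N\to\infty$. The constants in $O(\cdot)$ do not depend on $\epsilon$ once $N$ is large.

**The network.** There are *hubs* $m=0,\dots,D$ of rate $\mu_m=Nq^{2m}$, where $D$ is the last index with $\mu_D\ge1$. There are also $N$ *feeders* of rate one.

Each feeder has a product that visits it and then hub $0$. For $-M\le j<D$, *main product* $j$ visits hub $j+r$ exactly $\ell_r$ times in a row, for $r=1,\dots,M$, omitting hubs that do not exist. A customer rejoins the tail of the queue between visits.

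The first price gives each feeder product demand $1/2$ and turns off the main products. The second turns off the feeder products and sets $\alpha_j=(1-\epsilon)Nq^{2j}/c_0$. Then $\alpha_{m-r}=(1-\epsilon)p_r\mu_m$, so every hub has load $\rho=1-\epsilon$. Clearly $I,J,S=\Theta(N)$.

We track three quantities:

- $U_m(t)$ is the number of customers at the feeders and at hubs below $m$;
- $X_m(t)\le RU_m(t)$ is the number of visits that hub $m$ owes to those customers;
- $Z_m(t)$ is the number of visits that hub $m$ owes to the customers now at hub $m$.

**The good event.** With probability tending to one, the bounds of Lemma 1 hold on $[0,N^3]$ for all main arrival streams and hub clocks, with $\zeta=\epsilon^2$ and $x=N^{1/4}$. If hub $m$ is busy on $(s,t)\subset[0,N^3]$, counting visits then gives

$$Z_m(t)-Z_m(s)=X_m(s)-X_m(t)-(\epsilon+O(\epsilon^2))\mu_m(t-s)+O(N^{1/4}).\tag{11}$$

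Without the busy condition, (11) holds with "$\ge$".

The queue at a feeder at time $t$ has mean $e^{-t/2}$ and second moment $3e^{-t/2}$, and the feeders are independent. Apply Chebyshev's inequality at integer times up to $4\log N$, Markov's inequality at $4\log N$, and the monotonicity of $U_0$. With probability tending to one,

$$\frac N2\le U_0(0)\le2N,\qquad U_0(4\log N)=0,\qquad U_0(t)\le w(t):=4Ne^{-t/2}+N^{1/4}\ \text{ for all }t.$$

Also $Z_0(0)\le N^{1/4}$ with probability tending to one. We work on all these events.

Let $T_0=\epsilon^{-1/2}$, and let $T_{m+1}$ be the first time after $T_m$ at which hub $m$ is empty. Put $t^*=N^{1-\gamma/2}$ and $z_m=\sigma^mN/4$. Since $\sigma^D\ge N^{-\gamma/2}$, we have $z_m\ge t^*/4\ge N^{1/2}/4$. We prove the following by induction, continuing as long as $T_m\le t^*$:

$$\text{(A}_m)\quad Z_m(T_m)\ge z_m,\qquad\qquad\text{(B}_m)\quad U_m(t)\le\epsilon z_m\ \text{ on }[T_m,N^3].$$

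Statement (A$_0$) follows from (11), because $X_0=U_0$ and $\epsilon$ is small.

**Step 1: passing the work to the next hub.** Assume (A$_m$) and (B$_m$), with $m<D$ and $T_m\le t^*$. Let $z=Z_m(T_m)$. Counting all arrivals so far gives $z=O(N^2)$. By (11), $T_{m+1}\le N^3$ and

$$T_{m+1}-T_m=(1+O(\epsilon))\frac z{\epsilon\mu_m}\ge\frac{z_m}{2\epsilon\mu_m}\ge\frac1{8\epsilon}.\tag{12}$$

Divide the time after $T_m$ into *rounds*. A round ends when every customer present at hub $m$ at its start has been served once. By (11), during any fixed number of rounds we have $Z_m=z+O(\epsilon z)$, and each round lasts $O(z/\mu_m)$.

Let $Q_n(r,s)$ count the customers of product $m-r$ who are on their $s$-th visit to hub $m$ at the end of round $n$. When $m=0$, at most $\epsilon z$ feeder customers remain after the first round, by (B$_0$). For $n\ge1$, round $n+1$ therefore lasts $(|Q_n|+O(\epsilon z))/\mu_m$. By (B$_m$), the entries of each product into hub $m$ differ from its external arrivals by at most $\epsilon z$. Hence

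$$Q_{n+1}(r,1)=p_r|Q_n|+O(\epsilon z),\qquad Q_{n+1}(r,s+1)=Q_n(r,s)\quad(s<\ell_r).$$

Write this as $Q_{n+1}=GQ_n+O(\epsilon z)$. The fixed nonnegative matrix $G$ is irreducible and has a positive diagonal entry. Since $\sum_rp_r\ell_r=1$, it has eigenvalue one, with positive right and left eigenvectors

$$p(r,s)=p_r,\qquad v(r,s)=\ell_r-s+1 .$$

By the Perron–Frobenius theorem, $G^n\to pv^{\mathsf T}/(v\cdot p)$. Moreover, $v\cdot Q_1=z+O(\epsilon z)$. So there is a fixed $n$, independent of $\epsilon$ and $N$, such that at the end $u$ of round $n$,

$$X_{m+1}(u)\ge\sum_{r,s}\ell_{r+1}Q_n(r,s)\ge(\kappa'-O(\epsilon))z .$$

At time $T_{m+1}$ hub $m$ is empty, so $X_{m+1}(T_{m+1})\le R\epsilon z$. Apply the inequality form of (11) to hub $m+1$ on $(u,T_{m+1}]$, and use (12):

$$Z_{m+1}(T_{m+1})\ge(\kappa'-q^2-O(\epsilon))z\ge\sigma z .$$

This proves (A$_{m+1}$).

**Step 2: the first hubs stay quiet.** Let $m_0=\lceil40\epsilon\log N\rceil$. We show for $m\le m_0$ that

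$$U_m(t)\le C_5^m\,w(t)\quad\text{on }[T_m,N^3],\tag{13}$$

where $C_5$ does not depend on $\epsilon$. This holds for $m=0$. Suppose that it holds for $m$, and that hub $m$ is busy at $t\ge T_{m+1}$. Its busy period began at some $s\ge T_{m+1}$, so (11) gives

$$Z_m(t)\le RC_5^mw(s)-\tfrac12\epsilon\mu_m(t-s)+O(N^{1/4}).$$

By (12), $s\ge\epsilon^{-1/2}+m/(8\epsilon)$. For small $\epsilon$, the right side is increasing in $s$ over this range. Thus $Z_m(t)\le RC_5^mw(t)+O(N^{1/4})$. Since $U_{m+1}\le U_m+Z_m$, we obtain (13) for $m+1$ if $C_5$ is large.

For small $\epsilon$ and large $N$, we have $C_5^{m_0}N^{1/4}\le N^{0.3}$. Together with $T_m\ge\epsilon^{-1/2}+m/(8\epsilon)$, this shows that (13) implies (B$_m$) for $m\le m_0$. It also gives $T_{m_0}\ge5\log N$ and $U_{m_0}(T_{m_0})\le N^{1/3}$.

No feeder customer remains at $T_{m_0}$. Indeed, all of them have reached hub $0$ by time $4\log N$, and $Z_0\le3N$ throughout by (11).

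**Step 3: the later hubs stay quiet.** Let $m\ge m_0$, and suppose $U_m(T_m)\le N^{1/3}$. After $T_m$, the hubs below $m$ form a Kelly network on their own. We apply the strong Markov property at $T_m$.

In steady state, the population of this network exceeds $x$ with probability at most $me^{-\epsilon x/m}$. Its total jump rate is $O(N)$. Counting exits from this set of states gives

$$\mathbb P_{\rm stationary}\big(\text{population exceeds }x\text{ at some time in }[0,N^3]\big)\le N^5e^{-\epsilon x/m}.\tag{14}$$

Recall that $m=O(\log N)$. The state at $T_m$ has stationary probability at least $\exp(-O(N^{1/3}))$. Divide (14), with $x=N^{2/5}$, by this probability. It follows that $U_m\le N^{2/5}$ on $[T_m,N^3]$, except with probability at most $1/N$. This gives (B$_m$).

Next apply Theorem 2(b) to this network, measuring time in units of $1/\mu_m$. At time $T_m+N^{2/5}/\mu_m$, its law is within $1/N$ of the steady state. By (14), $U_m\le N^{1/3}$ from then until $N^3$, except with probability at most $2/N$.

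By (12), $T_{m+1}$ lies in this range, and hub $m$ is empty at that time. Hence $U_{m+1}(T_{m+1})\le N^{1/3}$, and the induction continues. The exceptional probabilities sum to $O(N^{-1}\log N)$.

**Conclusion.** Suppose that the induction reaches $m=D-1$ with $T_{D-1}\le t^*$. Since $\mu_{D-1}<q^{-4}$, (12) gives $T_D\ge q^4t^*/(8\epsilon)>t^*$. Thus, with probability tending to one, there is an $m\le D$ for which $T_m\in(t^*,N^3]$ and (A$_m$) holds.

At that time the network holds at least $N^{1/2}/(4R)$ customers. By (14) applied to all hubs, the stationary network reaches this population during $[t^*,N^3]$ with probability tending to zero. By the Markov property, the two probabilities differ by at most $d(\pi',t^*)$. Hence $d(\pi',t^*)\to1$. Finally, $t^*\ge S^{1-\gamma}$ for large $N$. **Q.E.D.**
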